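\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\N{{\mathbb N}}
\def\cB{{\mathcal B}}
\def\cP{{\mathcal P}}
\def\ovH{\overline{H}}
\def\unH{\underline{H}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}

\begin{document}

\title{On the Lipschitz continuity of entropy rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Upper and lower entropy rate are defined for every random source over a
finite alphabet $\Sigma$, stationary or not. Sch\"onhuth proved that both
are Lipschitz continuous in the norm of total variation, with constant
$\log|\Sigma|$. We give a proof of a few lines that rests on the inequality
$0\le\log u\le u$ for $u\ge1$. For any two sources, the entropies per symbol
of the first $t$ symbols are, up to an error of $3/t$, the expectations of
one and the same bounded function, and the theorem follows by subtraction.
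The proof yields the optimal constant $\frac12\log|\Sigma|$. The same
observation shortens the proof that sources with finite evolution dimension
have an entropy rate.
\end{abstract}

\section{Introduction}

Entropy rate measures how much information a discrete random source produces
per symbol. Since it can seldom be computed in closed form, one would like to
know how far it can move when the source is perturbed. Sch\"onhuth
\cite[Theorem 1]{Schoenhuth08} gave an answer for arbitrary sources over a
finite alphabet $\Sigma$: upper and lower entropy rate change by at most
$\log|\Sigma|$ times the distance in total variation. His proof first
establishes a modulus of continuity for the entropy of words of a fixed
length. Such moduli go back to Fannes \cite{Fannes73}. They have been derived
by calculus \cite{Lesche82,Naudts04}, by optimization \cite{Audenaert07}, by
coupling \cite{Zhang07}, from mixing inequalities \cite{Alicki04,Winter16}
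and, recently, from inequalities for relative entropy \cite{Berta26}.

\medskip
The aim of this note is to show that no modulus of continuity is needed.
Entropy rate does not notice a bounded error in the entropy of words, and once
such an error is allowed, entropy can be replaced by a linear functional.
Given sources $P$ and $Q$ and a word $v$ of length $t$, we replace both $P(v)$
and $Q(v)$ \emph{inside the logarithm} by
\[
\max\{P(v),\,Q(v),\,|\Sigma|^{-t}\}.
\]
This lowers each of the two entropies by at most $3$. What remains are two
expectations of the same function, whose values lie between $0$ and
$t\log|\Sigma|$, and total variation bounds their difference.

The pointwise maximum is borrowed from universal coding, where it serves to
build one code for several sources \cite{Shtarkov87}. The continuity proof
closest to ours is that of Berta et al.\ \cite[Appendix A]{Berta26}. Our
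constant is half of that in \cite{Schoenhuth08}, but this improvement also
follows from the sharp inequality of \cite{Audenaert07,Zhang07}. The
contribution of this note is the proof.

\medskip
Section~\ref{sec.prelim} fixes the notation. Section~\ref{sec.lipschitz}
contains the theorem, its complete proof and a comparison with earlier
arguments. In section~\ref{sec.finitedim} we revisit the application to
sources with finite evolution dimension, and in section~\ref{sec.conclusion}
we comment on differentiability.

\section{Sources, total variation and entropy rate}
\label{sec.prelim}

Let $\Sigma$ be a finite alphabet and let $\cB$ be the $\sigma$-algebra on
$\Omega=\Sigma^{\N}$ generated by the cylinder sets. A \emph{discrete random
source} is a probability measure on $(\Omega,\cB)$, and $\cP$ is the set of
all of them. For a word $v\in\Sigma^t$ we write $P(v)$ for the probability
that the sequence begins with $v$. As in \cite{Schoenhuth08}, distances are
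measured by
\begin{equation}
d_{TV}(P,Q):=\sup_{t\ge1}\sum_{v\in\Sigma^t}|P(v)-Q(v)|\;\le\;2.
\end{equation}
The cylinders of length $t$ partition $\Omega$, so $d_{TV}(P,Q)$ is at most
the norm of total variation $\|P-Q\|_{TV}$. Our bounds therefore hold for that
norm as well. (The two quantities are equal \cite[Lemma 1]{Schoenhuth08},
which we will not need.)

With natural logarithms and $0\log0:=0$, put
\begin{equation}
H^t(P):=-\frac1t\sum_{v\in\Sigma^t}P(v)\log P(v).
\end{equation}
The \emph{upper} and \emph{lower entropy rate} of $P$ are
\begin{equation}
\ovH(P):=\limsup_{t\to\infty}H^t(P),\qquad
\unH(P):=\liminf_{t\to\infty}H^t(P).
\end{equation}
Both lie in $[0,\log|\Sigma|]$, as lemma~\ref{l.linear} below also shows. If
they agree, their common value is the \emph{entropy rate} $H(P)$. The set of
sources for which this happens is denoted by $\cP_H$.

\section{Lipschitz continuity of entropy rate}
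\label{sec.lipschitz}

The following theorem and corollary are Theorem~1 and Corollary~1 of
\cite{Schoenhuth08}, with $\frac12\log|\Sigma|$ in place of $\log|\Sigma|$.

\begin{theorem}[Lipschitz continuity]
\label{t.lipschitz}
For all $P,Q\in\cP$,
\begin{align}
|\ovH(P)-\ovH(Q)|&\le\tfrac12(\log|\Sigma|)\,d_{TV}(P,Q),\label{eq.upper}\\
|\unH(P)-\unH(Q)|&\le\tfrac12(\log|\Sigma|)\,d_{TV}(P,Q).\label{eq.lower}
\end{align}
\end{theorem}

\begin{corollary}
\label{c.lipschitz}
For all $P,Q\in\cP_H$,
$\;|H(P)-H(Q)|\le\frac12(\log|\Sigma|)\,d_{TV}(P,Q)$.
\end{corollary}

\subsection{Proof of Lipschitz continuity}

The corollary is a special case of the theorem. For the theorem we need one
lemma, and only its cases $R=P$ and $R=Q$.

\begin{lemma}
\label{l.linear}
Let $P,Q\in\cP$ and $t\ge1$. There is a function
$\ell:\Sigma^t\to[0,\log|\Sigma|]$ such that every convex combination $R$ of
$P$ and $Q$ satisfies
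\begin{equation}
\label{eq.linear}
0\;\le\;H^t(R)-\sum_{v\in\Sigma^t}R(v)\ell(v)\;\le\;\frac3t.
\end{equation}
\end{lemma}

\Pf
Put $M(v):=\max\{P(v),Q(v),|\Sigma|^{-t}\}$ and
$\ell(v):=-\frac1t\log M(v)$. As $|\Sigma|^{-t}\le M(v)\le1$, the function
$\ell$ has the stated range. Since $R(v)\le M(v)$, and $0\le\log u\le u$ for
$u\ge1$,
\[
0\;\le\sum_{v:\,R(v)>0}R(v)\log\frac{M(v)}{R(v)}
\;\le\;\sum_{v\in\Sigma^t}M(v)
\;\le\;\sum_{v\in\Sigma^t}\bigl(P(v)+Q(v)+|\Sigma|^{-t}\bigr)\;=\;3.
\]
Divided by $t$, this is (\ref{eq.linear}).
\qed

\noindent{\it Proof of theorem~\ref{t.lipschitz}.$\;\;$}
Let $c:=\frac12\log|\Sigma|$, so that $|\ell(v)-c|\le c$. Subtracting
(\ref{eq.linear}) for $Q$ from (\ref{eq.linear}) for $P$, and using
$\sum_v(P(v)-Q(v))=0$, we get
\begin{equation}
\label{eq.finite}
|H^t(P)-H^t(Q)|
\le\Bigl|\sum_{v\in\Sigma^t}(P(v)-Q(v))(\ell(v)-c)\Bigr|+\frac3t
\le c\,d_{TV}(P,Q)+\frac3t.
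\end{equation}
Take $\limsup$, respectively $\liminf$, in
$H^t(P)\le H^t(Q)+c\,d_{TV}(P,Q)+3/t$ and in the same inequality with $P$ and
$Q$ exchanged. This gives (\ref{eq.upper}) and (\ref{eq.lower}).
\qed

\begin{remark}
The constant is optimal, already in corollary~\ref{c.lipschitz}. The uniform
i.i.d.\ source has entropy rate $\log|\Sigma|$, a source concentrated on one
sequence has entropy rate $0$, and their distance is at most $2$.
\end{remark}

\subsection{Comparison of continuity proofs}
\label{ssec.comparison}

Apart from \cite{Schoenhuth08}, the arguments below were written for the
entropy of a single distribution or quantum state. Applied on $\Sigma^t$ and
divided by $t$, each of them gives Sch\"onhuth's theorem. We list what they
require in this classical setting.

\paragraph{Calculus.}
The proof in \cite{Schoenhuth08} has the pattern of the usual proof of Fannes'
inequality. For $h(x)=-x\log x$, a case analysis shows that
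$|h(x)-h(y)|\le h(|x-y|)$ whenever $|x-y|\le1/e$. The sum of these bounds is
then maximized over a simplex, and finally one has to pass from nearby sources
to arbitrary ones. Naudts \cite[Appendices A and C]{Naudts04} has a shorter
version without the restriction. He writes the entropy difference as a sum of
integrals of the logarithm, discards the negative ones, moves the remaining
intervals of integration to the origin and applies a tangent line inequality.
Lesche's method \cite{Lesche82}, see also \cite{Abe04}, represents entropy by
an integral involving $\sum_v\max\{P(v)-e^{-s},0\}$, splits the range of $s$
and estimates the two parts separately.

\paragraph{Coupling and mixing.}
The standard short proof, see \cite{Zhang07} and \cite[Lemma 1]{Winter16},
constructs a maximal coupling of the two distributions and then invokes the
chain rule and Fano's inequality. The method of Alicki, Fannes and Winter
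\cite{Alicki04,Winter16} uses the positive and negative parts of $P-Q$ to
write one distribution as a mixture in two ways. It then invokes concavity of
entropy, the upper bound for the entropy of a mixture and the maximum of
entropy.

\paragraph{Comparison distributions.}
Bounding an entropy difference by the change in the expectation of a
well-behaved log-probability is a known strategy, see for instance
\cite{Polyanskiy16}. Berta et al.\ \cite[Appendix A]{Berta26} use it to obtain
the sharp modulus of continuity, even for conditional entropy. They mix $Q$
with a complementary distribution, in a proportion tuned to the distance
between $P$ and $Q$. A multiple of the mixture dominates $Q$, which controls
one error term. The other one, belonging to $P$, is controlled by the
nonnegativity of relative entropy. Our proof has the same outline. However,
$M$ dominates both sources, so a single termwise estimate serves for both, and
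there is nothing to normalize or to tune.

\medskip
Thus the proof above needs no case distinction, integral or coupling, and no
previously established property of entropy. Not even concavity enters: any
bound $\log u\le Cu$ on $[1,\infty)$ would do, with $3C$ in place of $3$. The
price is that the term $3/t$ in (\ref{eq.finite}) does not vanish as $Q$
approaches $P$. For fixed $t$ the earlier results therefore say more, but the
difference disappears as $t\to\infty$.

\section{Application to sources with finite evolution dimension}
\label{sec.finitedim}

In \cite[Theorem 3]{Schoenhuth08}, Lipschitz continuity is used to show that
sources with finite evolution dimension \cite{Faigle07}, among them hidden
Markov sources and quantum random walks, have an entropy rate. We follow that
argument with two savings. Lemma~\ref{l.linear} replaces the mixing
inequalities quoted there from \cite[Lemma 2.3.4]{Gray90}, and a convergent
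subsequence replaces the convergence of Ces\`aro means.

\subsection{Preliminaries}

Let $T:\Omega\to\Omega$ be the shift, which deletes the first symbol, and
write
\[
PT^{-k}:=P\circ T^{-k},\qquad P_n:=\frac1n\sum_{k=0}^{n-1}PT^{-k}.
\]
A source $P$ is \emph{stationary} if $PT^{-1}=P$. It has \emph{finite
evolution dimension} if the measures $PT^{-k}$, $k\ge0$, span a
finite-dimensional space of finite signed measures.

In this section we use two textbook facts \cite[Chapters 2 and 4]{Cover06}.
Every stationary source over $\Sigma$ has an entropy rate, and deleting the
first or the last symbol of a random word in $\Sigma^{t+1}$ lowers its entropy
by an amount between $0$ and $\log|\Sigma|$. The second fact gives, for all
$P\in\cP$,
\begin{equation}
\label{eq.shift}
|H^t(PT^{-1})-H^t(P)|\le\frac{\log|\Sigma|}{t}.
\end{equation}
Moreover, the sum in (\ref{eq.linear}) is linear in $R$. Hence, for all
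$P,Q\in\cP$ and $\alpha\in[0,1]$,
\begin{equation}
\label{eq.affine}
\bigl|H^t(\alpha P+(1-\alpha)Q)-\alpha H^t(P)-(1-\alpha)H^t(Q)\bigr|
\le\frac3t.
\end{equation}

\subsection{Existence of entropy rate}

\begin{theorem}[Sch\"onhuth]
Let $P\in\cP$ have finite evolution dimension. Then a subsequence of $(P_n)$
converges in total variation to a stationary source $\bar P$, and $H(P)$
exists and equals $H(\bar P)$.
\end{theorem}

\Pf
The $P_n$ form a bounded sequence in a finite-dimensional normed space, so a
subsequence converges in total variation. Its limit $\bar P$ is a probability
measure. It is stationary because $|P_n(T^{-1}B)-P_n(B)|\le1/n$ for all
$B\in\cB$.

By (\ref{eq.shift}), $H^t(PT^{-k})-H^t(P)\to0$ as $t\to\infty$, for each $k$.
Since $P_{n+1}=\frac{n}{n+1}P_n+\frac1{n+1}PT^{-n}$, induction and
(\ref{eq.affine}) give $H^t(P_n)-H^t(P)\to0$ for each $n$. Thus
$\ovH(P_n)=\ovH(P)$ and $\unH(P_n)=\unH(P)$ for all $n$. Along the
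subsequence, theorem~\ref{t.lipschitz} now yields $\ovH(P)=\ovH(\bar P)$ and
$\unH(P)=\unH(\bar P)$. Both equal $H(\bar P)$, as $\bar P$ is stationary.
\qed

\section{Conclusion}
\label{sec.conclusion}

Upper and lower entropy rate are Lipschitz continuous because, on the segment
between any two sources, $H^t$ is within $3/t$ of a linear functional with
coefficients in $[0,\log|\Sigma|]$. This also bears on the question of
differentiability raised in \cite[Section 5]{Schoenhuth08}.
\begin{itemize}
\item By (\ref{eq.affine}), or by the classical mixing inequalities, $\cP_H$
is convex and $H$ is affine on it. In particular, $H$ is differentiable along
every segment in $\cP_H$.
\item For $|\Sigma|\ge2$ this fails for $\ovH$ and $\unH$ on $\cP$. Choose
$S\subset\N$ such that $s_t:=|S\cap\{0,\dots,t-1\}|/t$ has lower limit $0$ and
upper limit $1$. Let $P$ emit independent uniform symbols at the times in $S$
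and a fixed symbol otherwise, and define $Q$ likewise from the complement of
$S$. Then $H^t(P)=s_t\log|\Sigma|$ and $H^t(Q)=(1-s_t)\log|\Sigma|$. By
(\ref{eq.affine}), the upper and lower entropy rate of
$\alpha P+(1-\alpha)Q$ are $\max\{\alpha,1-\alpha\}\log|\Sigma|$ and
$\min\{\alpha,1-\alpha\}\log|\Sigma|$. Neither is differentiable at
$\alpha=\frac12$.
\end{itemize}

\end{document}
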